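# SpanIndex: Monotone Submodular Selection of Point Events under a Matroid, within 1−1/e−ε for Every Time Span, from Near-Linearly Many Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe an index, SpanIndex, that selects events for all time spans of a timeline at once. The input is $N$ events with one timestamp each, a monotone submodular relevance function, and a fixed matroid constraint of rank at most $k$. For every fixed $\varepsilon>0$ the index has three properties:

1. Every answer is a $(1-1/e-\varepsilon)$-approximation. The constant $1-1/e$ is optimal even for one span.
2. Construction uses $O_\varepsilon(N\log N\log k)$ expected value queries and can proceed as events arrive in time order.
3. A span is answered in $O_\varepsilon(\log N\log k)$ time plus the output size, with no value queries.

In particular, sliding windows admit ratio $1-1/e-\varepsilon$ at polylogarithmically many amortized value queries per event, provided the events are stored. To our knowledge, no ratio above $1/2$ was known at this cost. For events with durations, under a cardinality constraint, we show that the threshold for such an index is exactly $1/2$.

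**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms

**General Terms:** Algorithms, Theory.

## 1. Introduction

A reader exploring a timeline asks for many summaries of the same data. She may begin with a composer's whole life, narrow the view to one decade, and then move it forward by a year. Each view has room for few events, and the best choice changes with the view. Once the premiere of an opera leaves the screen, its revival is no longer redundant.

The TimeMachine system of Althoff et al. [2] models redundancy with a monotone submodular function. It generates candidates offline and runs a greedy algorithm, with ratio $1/3$, for each requested span. Every interaction therefore examines all candidates in the span. Solving all spans separately in advance would mean $\Theta(N^2)$ optimization problems.

Two natural shortcuts meet known barriers. Merging independently computed small summaries of many blocks can lose a factor polynomial in the summary size [15]. Treating a moving view as general insertions and deletions limits the ratio to $1/2$, unless updates cost polynomially many queries [9].

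**Present work.** We ask for an index that meets three requirements:

1. **Quality:** each span gets the best ratio that a polynomial-time algorithm could guarantee for that span alone.
2. **Economy:** relevance is evaluated only polylogarithmically many times per event.
3. **Responsiveness:** answering a span takes little longer than writing down the answer.

For point events and a matroid constraint, all three can be met, up to $\varepsilon$ in the ratio. The reason is that spans containing a common point can share their runs of the continuous greedy algorithm. At a given scale of value, a constant number of directions serves all these spans in each step, and a constant number of steps suffices. All the runs then fit into one tree of constant size.

Our contributions, all for monotone submodular relevance, are:

1. An index for point events and any fixed matroid, with ratio $1-1/e-\varepsilon$ and near-linearly many value queries (Theorem 3.4).
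2. An index for the layout constraint of [2] over a given range of zoom levels (Theorem 3.5). Its ratio is $1-1/e-\varepsilon$ if a box may slide while still covering its timestamp. With no sliding and an even number of rows, it is $1-e^{-1/2}-\varepsilon$, where $1-e^{-1/2}>0.39$.
3. Matching bounds of $1/2$ for events with durations under a cardinality constraint (Theorems 4.1 and 4.2). The lower bound adapts ideas from [9, 13].

These results are theoretical. The notation $O_\varepsilon$ hides a factor $2^{O(1/\varepsilon^4)}$, and our bound on matroid independence queries is $k$ times our bound on value queries.

## 2. Candidate Preparation

Let $E$ be the set of events. The function $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. A *value query* returns $f(X)$ for a set $X$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Arithmetic on values has unit cost.

The constraint is a matroid with an independence oracle and a known bound $k\ge2$ on its rank. We discard its loops. Events are sorted by timestamp, so a time span selects a run of consecutive events, called a *window*.

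For $q\in\{1,2\}$, let $\mathrm{OPT}_q(W)$ be the largest value of a union of $q$ independent subsets of the window $W$. The usual optimum is $\mathrm{OPT}_1$. We need $q=2$ only in Section 3.5. Throughout, $1/\varepsilon\ge2$ is an integer.

### 2.1 Filtering by Scale

For each integer power of two $v$, define the sorted sublist
$$E^v=\{x\in E:\ \varepsilon v/k\le f(x)\le v\}.$$
Each event belongs to $O(\log(k/\varepsilon))$ sublists.

**Lemma 2.1.** *Let $u>0$ be the largest singleton value in $W$, and let $O$ attain $\mathrm{OPT}_q(W)$. Some power of two $v\in[u,4ku]$ satisfies*
$$f(O)\le v<2f(O),\qquad f(O\cap E^v)\ge f(O)-2\varepsilon v .$$

*Proof.* Choose $v$ by the first condition. It lies in the stated range because $u\le f(O)\le2ku$. No event of $O$ has value above $v$. Hence $O\setminus E^v$ consists of at most $2k$ events, each of value below $\varepsilon v/k$. ∎

### 2.2 Splitting a Window

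Number the positions of a list $1,\dots,N'$. For a position $m$, let $2^h$ be the largest power of two dividing $m$. The *split* at $m$ consists of two lists, both ordered away from $m$:
$$L=(m,m-1,\dots,m-2^h+1),\qquad R=(m+1,\dots,m+2^h-1).$$
Positions beyond $N'$ are omitted.

**Lemma 2.2.** *Each position lies in at most $1+\log_2N'$ splits. Every nonempty window is the union of a nonempty prefix of $L$ and a prefix of $R$ for some split.*

*Proof.* Splits with the same $h$ are disjoint. Given a window, choose $m$ in it with the largest $h$. Both $m-2^h$ and $m+2^h$ are divisible by $2^{h+1}$, so neither is in the window. ∎

## 3. Event Selection

Fix a sublist $E^v$ and one of its splits $(L,R)$. Rescale $f$ so that $v=1$. Every event under consideration now has value at most 1. Let $W(a,b)$ consist of the first $a$ events of $L$ and the first $b$ events of $R$. We will serve all pairs $(a,b)$ with $O_\varepsilon(1)$ stored solutions.

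### 3.1 Fractional Selections

We use a standard fact. If a random set $X$ contains each element of $C$ with probability at least $\delta$, then for every fixed $Y$,
$$\mathbb E f(X\mid Y)\ge\delta f(C\mid Y). \tag{1}$$
To see this, order $C$ and take expectations in
$$f(X\mid Y)\ge\sum_{x\in X\cap C}f(x\mid Y\cup C_{<x}).$$

Set $\ell=\varepsilon^{-2}$ and $\delta=1/\ell$. A *state* $\mathcal A$ is a list of sets of events, called *packets*. Include each packet independently with probability $\delta$, and let $A$ be the union of those included. Define
$$\mathrm{Val}(\mathcal A)=\mathbb E f(A).$$
Our states have at most $\ell^2$ packets, so $2^{\ell^2}$ value queries compute this expectation exactly.

### 3.2 One Step for All Windows

The following procedure builds $\ell$ new packets $C_1,\dots,C_\ell$. Let $J\subseteq\{1,\dots,\ell\}$ contain each index independently with probability $\delta$, independently of $A$. Write $C_J=\bigcup_{j\in J}C_j$.

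> **Algorithm 1: Scan($\mathcal A$)**
>
> Start with empty packets $C_1,\dots,C_\ell$. Process the side $L$ and then the side $R$, using the same packets for both. On each side, start with $I=\emptyset$ and examine the events $x$ in order:
>
> 1. Using the current packets, give $x$ the permanent weight $p(x)=\max_j\mathbb E f(x\mid A\cup C_{J\cup\{j\}})$.
> 2. If $I+x$ is independent, *accept* $x$ and add it to $I$.
> 3. Otherwise, let $y$ be a lightest element of $I$ on the circuit in $I+x$. If $p(x)>(1+\varepsilon)p(y)$, *accept* $x$ and replace $I$ by $I-y+x$.
> 4. If $x$ was accepted, put it permanently into a packet $C_j$ that attained the maximum in step 1.
> 5. If $p(I)\ge1$, *stop* this side.

Here $p(X)=\sum_{x\in X}p(x)$. For a set $B$ of accepted events, let $\mathcal A+B$ be $\mathcal A$ extended by the packets $C_1\cap B,\dots,C_\ell\cap B$.

The weight of an event can be reduced by events outside the requested window. Part (b) below shows that this matters little, because the new packets add little expected value.

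**Lemma 3.1.** *At any point of the scan:*

*(a) every set $B$ of accepted events satisfies $\mathrm{Val}(\mathcal A+B)\ge\mathrm{Val}(\mathcal A)+\delta p(B)$;*

*(b) every set $O$ of examined events satisfies $p(O)\ge f(O)-\mathrm{Val}(\mathcal A)-32\varepsilon$.*

*Proof.* Putting $x$ into its packet increases $\mathbb E f(A\cup C_J)$ by exactly $\delta p(x)$. If we insert only the events of $B$, in the same order, each increase is at least as large by submodularity. This proves (a).

For (b), all weights are at most 1, so $p(I)<2$ throughout. Accepting $x$ increases $p(I)$ by at least $\varepsilon p(x)/(1+\varepsilon)$. The accepted events of both sides thus have total weight at most $8/\varepsilon$, and
$$\mathbb E f(C_J\mid A)\le8\delta/\varepsilon=8\varepsilon .$$
Let $j$ be an independent uniform index. The set $J$ equals any given singleton with probability $\delta(1-\delta)^{\ell-1}\ge\delta/3$. Hence $\mathbb E f(C_j\mid A)\le3\,\mathbb E f(C_J\mid A)\le24\varepsilon$. The random set $Z=A\cup C_J\cup C_j$ therefore satisfies
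$$\mathbb E f(Z)\le\mathrm{Val}(\mathcal A)+32\varepsilon .$$
Packets only grow, and a maximum is at least an average. So every examined event has $p(x)\ge\mathbb E f(x\mid Z)$. Summing over $O$ gives $p(O)\ge\mathbb E f(O\mid Z)\ge f(O)-\mathbb E f(Z)$. ∎

**Checkpoints.** On each side, record $I$ initially and whenever $\lfloor p(I)/\varepsilon\rfloor$ increases, together with the current position. These records are the *checkpoints*. A side has at most $1/\varepsilon+1$ of them. If it stops, its final set is a checkpoint.

For a window $W(a,b)$, let $K_L$ and $K_R$ be the last checkpoints recorded within its two prefixes. Let $B(a,b)$ be a maximum-weight independent subset of $K_L\cup K_R$, with ties broken by a fixed rule. Then $B(a,b)\subseteq W(a,b)$, and at most $(1/\varepsilon+1)^2$ different sets arise.

**Lemma 3.2.** *Let $O\subseteq W(a,b)$ be a union of $q$ independent sets, with $f(O)\le1$. Then*
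$$p(B(a,b))\ge\frac{f(O)-\mathrm{Val}(\mathcal A)}q-35\varepsilon .$$

*Proof.* If a side stopped within its prefix, then $p(B(a,b))\ge1$ and we are done. Otherwise every event of the window was examined. Let $I_L$ and $I_R$ be the sets held at the ends of the two prefixes.

Write $X^\theta=\{x\in X:p(x)\ge\theta\}$. By the matroid greedy algorithm, the largest weight of an independent subset of $X$ is
$$\omega(X)=\int_0^\infty\operatorname{rank}(X^\theta)\,d\theta .$$

On each side and for each $\theta$, the matroid closure of $I^\theta$ only grows. Indeed, a replaced element $y$ lies in the closure of the rest of its circuit, whose elements all weigh at least $p(y)$.

Next, an event of weight at least $(1+\varepsilon)\theta$ lies in the closure of $I^\theta$ just after it is examined. Either it enters $I$, or all other elements of its circuit weigh at least $\theta$. It then stays in the closure.

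Choose an independent $O'\subseteq O$ with $p(O')\ge p(O)/q$. The two observations give
$$\operatorname{rank}\big((I_L\cup I_R)^\theta\big)\ge\big|(O')^{(1+\varepsilon)\theta}\big| .$$
Integrating yields $\omega(I_L\cup I_R)\ge p(O)/(q(1+\varepsilon))$.

The closure of $K_L^\theta$ lies in that of $I_L^\theta$. By submodularity of rank, replacing $I_L$ with $K_L$ lowers the rank of the union at level $\theta$ by at most $|I_L^\theta|-|K_L^\theta|$. So it lowers $\omega$ by at most $p(I_L)-p(K_L)<\varepsilon$. The same holds on the right. Thus
$$p(B(a,b))\ge\frac{p(O)}{q(1+\varepsilon)}-2\varepsilon .$$
Now apply Lemma 3.1(b). Its right side is at most 1, so removing the factor $1+\varepsilon$ costs at most another $\varepsilon$. ∎

### 3.3 Construction Algorithm

For the fixed split, we build a *selection tree* of depth $\ell$. The root has the empty state. A node of depth less than $\ell$ with state $\mathcal A$ runs Scan($\mathcal A$). It has one child for each pair of checkpoints, with state $\mathcal A+B$ for the corresponding set $B$.

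Each window follows its own checkpoints from the root to a leaf. The independent sets $B_1,\dots,B_\ell$ on this path all lie in the window. It remains to turn them into one solution.

Let $F(z)$ be the expected value of a set that contains each event $x$ independently with probability $z_x$. We use swap rounding [8] in the following form.

> Given independent sets $B_1,\dots,B_\ell$ of size at most $r$, one can sample an independent set $S\subseteq\bigcup_tB_t$ with $\mathbb E f(S)\ge F(z)$, where $z=\frac1\ell\sum_t\mathbf 1_{B_t}$. This takes polynomial time, $O(\ell r^2)$ independence queries and no value queries.

This follows from the version for bases by padding with dummy elements and truncating the matroid to rank $r$.

**Lemma 3.3.** *At a leaf whose state has value $V$, an independent set $S\subseteq\bigcup_tB_t$ with $f(S)\ge(1-\varepsilon)V$ can be found with at most $\ell/\varepsilon$ rounding attempts in expectation.*

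*Proof.* Replace one packet by its singletons, each as a separate packet. Conditioning on the other packets and applying (1) shows that the value does not decrease. Do this for every packet. Events are now present independently. An event $x$ occurs in $\ell z_x$ packets, so it is present with probability at most $z_x$. Hence $F(z)\ge V$.

By (1) we also have $V\ge\delta f(\bigcup_tB_t)$. So every attempt satisfies $f(S)\le\ell V$, while $\mathbb E f(S)\ge V$. An attempt therefore reaches $(1-\varepsilon)V$ with probability at least $\varepsilon/\ell$. Since $V$ is known, we can repeat until one does. ∎

Each leaf stores this set and its value.

### 3.4 Approximation Guarantee

SpanIndex consists of one selection tree for every split of every nonempty sublist $E^v$.

**Theorem 3.4.** *Consider $N$ point events, a monotone submodular $f$, and a matroid of rank at most $k$. For each $\varepsilon>0$ there is an index of size $O_\varepsilon(N\log N\log k)$ with the following properties.*

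1. *For every window $W$ it returns an independent set $S\subseteq W$ with*
$$f(S)\ge(1-e^{-1/q}-\varepsilon)\,\mathrm{OPT}_q(W)\qquad\text{for }q=1,2.$$
2. *An answer takes $O_\varepsilon(\log N\log k)+O(|S|)$ time and no oracle queries.*
3. *For fixed $\varepsilon$, construction takes expected polynomial time. In expectation it uses $O_\varepsilon(N\log N\log k)$ value queries and $O_\varepsilon(Nk\log N\log k)$ independence queries.*
4. *The same bounds hold when events arrive in time order and the index must be usable after each arrival.*

*Only the construction cost is random. Property 1 always holds.*

*Proof.* **Answering.** Find the largest singleton value $u$ in $W$ with a range-maximum tree. If $u=0$, return the empty set. For each of the $O(\log k)$ scales $v\in[u,4ku]$, locate $W\cap E^v$ by binary search. If it is nonempty, choose its split by Lemma 2.2 and descend the selection tree. Return the most valuable set stored at the leaves reached. This proves property 2.

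**Quality.** Take the scale from Lemma 2.1, normalized to 1. Let $O$ be the part of the optimal set that lies in $E^v$. Let $V_t$ be the value of the state at depth $t$ on the window's path. Lemmas 3.1(a) and 3.2 give
$$V_{t+1}\ge V_t+\frac\delta q\big(f(O)-35q\varepsilon-V_t\big),\qquad V_0=0 .$$
Since $\delta\ell=1$ and values are nonnegative,
$$V_\ell\ge(1-e^{-1/q})\big(f(O)-35q\varepsilon\big)\ge(1-e^{-1/q})f(O)-35\varepsilon .$$
Lemma 2.1 gives $f(O)\ge\mathrm{OPT}_q(W)-2\varepsilon$ and $\mathrm{OPT}_q(W)>1/2$. By Lemma 3.3, the stored set has ratio at least $1-e^{-1/q}-75\varepsilon$. Rescaling $\varepsilon$ proves property 1.

**Cost.** Consider a split with $s$ events. Its tree has at most $(1/\varepsilon+1)^{2\ell+2}$ nodes. A scan examines each event at most once, using at most $2\ell\cdot2^{\ell^2}$ value queries and $k+1$ independence queries. Rounding involves sets of size at most $\min(k,s)$. So the tree takes $O_\varepsilon(s)$ space and, in expectation, $O_\varepsilon(s)$ value queries and $O_\varepsilon(ks)$ independence queries. By Section 2, the sizes of all splits sum to $O(N\log N\log(k/\varepsilon))$. This proves property 3 and the size bound.

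**Arrivals.** Create a split when its position $m$ arrives. Its side $L$ is then complete. Pass each later event of $R$ to all existing scans of that split. When a scan records a new checkpoint, create the corresponding subtrees by processing the events received so far.

Earlier weights, packet assignments and checkpoints never change. The result is therefore the tree of Section 3.3 for the current lists, and each node still examines each event at most once. This proves property 4. ∎

Requesting the most recent events after each arrival gives the sliding-window result, for all window lengths simultaneously. No constant above $1-1/e$ is attainable with polynomially many value queries, even for one window and a cardinality constraint [18].

### 3.5 Changing the Zoom Level

In [2], the screen has $n$ rows and an event's box covers a time length $w$, which depends on the zoom level. A timeline satisfies the *layout constraint* if every interval $[t,t+w)$ contains at most $n$ of its events. Let $T^*$ be an optimal such timeline in the requested window.

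**Theorem 3.5.** *Consider point events and a monotone submodular $f$. Fix $n$ and a range of widths $[w_0,\Delta w_0]$. An index built with $O_\varepsilon(N\log^2N\log(2\Delta))$ expected value queries can return, for any window and any $w$ in this range:*

*(a) a set of value at least $(1-1/e-\varepsilon)f(T^*)$ whose boxes fit in $n$ rows without overlap, each covering its own timestamp;*

*(b) if $n$ is even, a set of value at least $(1-e^{-1/2}-\varepsilon)f(T^*)$ that satisfies the layout constraint itself.*

*An answer takes $O_\varepsilon(\log^2N)$ time plus its size.*

*Proof.* Let $c$ be the power of $1+\varepsilon$ in $[w,(1+\varepsilon)w)$. Only $O(\varepsilon^{-1}\log(2\Delta))$ values of $c$ occur. For each of them and each offset $\sigma\in\{0,\dots,1/\varepsilon-1\}$, divide time into the columns
$$[\,c(i+\sigma\varepsilon),\ c(i+1+\sigma\varepsilon)\,),\qquad i\in\mathbb Z .$$
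Build SpanIndex for the partition matroid that allows $n$ events per column in case (a), or $n/2$ in case (b). Answer with the best set over all offsets.

Delete from $T^*$ the events in the last $\varepsilon$-fraction of each column. Each event is deleted for exactly one offset. By (1), some offset retains value at least $(1-\varepsilon)f(T^*)$. Since $(1-\varepsilon)c<w$, at most $n$ events remain per column. The retained set is independent in case (a), and a union of two independent sets in case (b). Theorem 3.4 gives both ratios after rescaling $\varepsilon$.

In case (a), give the events of a column distinct rows. As $c\ge w$, each box fits inside the column while covering its timestamp. In case (b), an interval $[t,t+w)$ meets at most two columns, so it contains at most $n$ selected events. ∎

## 4. Events with Durations

Althoff et al. propose representing events such as wars by intervals. Suppose that a time span shows every event whose interval meets it, and that at most $k$ events may be selected. We first show that ratio $1/2-\varepsilon$ remains attainable, using the threshold rule of [3].

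**Theorem 4.1.** *For interval events, a monotone submodular $f$ and a cardinality bound $k\ge2$, there is a deterministic index with ratio $1/2-\varepsilon$. It uses $O(\varepsilon^{-2}N\log N\log k)$ value queries and space. An answer takes $O(\varepsilon^{-1}\log N\log k+k)$ time and no value queries.*

*Proof.* For each power $v$ of $1+\varepsilon$, keep the events with $v/(2k)\le f(x)\le v$. Number their endpoints and the gaps around them, so that events and spans become ranges of positions. To *feed* $x$ to a set $S$ means to add it if $|S|<k$ and $f(x\mid S)\ge v/(2k)$.

Store each event at $O(\log N)$ nodes of a segment tree. Starting from the empty set at the root, feed each node's events to the set inherited from its parent. The set $S_m$ at position $m$ has then been fed exactly the events containing $m$.

For the split at $m$, form two lists ordered away from $m$. The left list holds the events that end within the split and before $m$. The right list holds those that start within the split and after $m$. By Lemma 2.2, each span shows the events containing some $m$, together with a prefix of each list.

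Feed the left list to $S_m$, stopping once the value reaches $v$. Record a checkpoint initially and whenever $\lfloor f(S)/(\varepsilon v)\rfloor$ increases. Feed the right list separately to each of these $O(1/\varepsilon)$ checkpoints. Store all intermediate sets, with their values, as linked lists that share prefixes. Each event takes part in $O(\varepsilon^{-1}\log k)$ scales, which gives the construction bounds.

Now fix a span with positive optimum, and take $v$ with $\mathrm{OPT}\le v<(1+\varepsilon)\mathrm{OPT}$. Let $X$ be the set after its left prefix and $K\subseteq X$ the last checkpoint. Let $S\supseteq K$ result from feeding its right prefix to $K$. Then $f(X\mid S)\le f(X\mid K)<\varepsilon v$.

If the left feeding stopped within the prefix, or if $|X|=k$ or $|S|=k$, then $f(S)\ge v/2-\varepsilon v$. Otherwise every visible event has marginal value below $v/(2k)$ on $X\cup S$, so
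$$\mathrm{OPT}\le f(X\cup S)+v/2\le f(S)+\varepsilon v+v/2 .$$
In both cases $f(S)\ge(1/2-2\varepsilon)\mathrm{OPT}$.

To answer a span, find the largest visible singleton value $u$ with a segment tree. Try the scales in $[u,2ku]$ and return the best stored set. Rescaling $\varepsilon$ completes the proof. ∎

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$ there is a constant $k$ such that, for infinitely many $N$, some fixed family of $N$ interval events has the following property. Suppose a randomized index achieves expected ratio $1/2+\varepsilon$ under cardinality bound $k$, for every monotone submodular $f$ and every span. If it uses at most $Q_0$ expected value queries for construction and $Q_1$ per answer, then*
$$Q_0+NQ_1=\Omega(N^{1+1/k}),$$
*where the implied constant depends on $\varepsilon$.*

*Proof sketch.* The intervals form a tree. Each child has a hidden key among its parent's events. The keys above a leaf together have value almost 1, whereas $k$ other visible events have value at most about $1/2$. Finding a key takes a number of queries proportional to the number of the parent's events, and the search must be repeated for each child. The full proof is in the Appendix.

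## 5. Related Work

Althoff et al. [2] posed timeline selection with interactive spans and solved each request separately. Indexes for statistical summaries [20] and geometric diversity [1] answer range queries for specific objectives. Composable coresets would handle arbitrary unions of blocks, but they face strong lower bounds even for coverage [15].

The closest work concerns dynamic submodular maximization. For sliding windows under a cardinality constraint, Epasto et al. [11] obtain ratios $1/3-\varepsilon$ and $1/2-\varepsilon$. Their algorithms use sublinear memory, whereas ours stores the events. Beating $1/2$ in a stream requires nearly linear memory for small $k$ [13]. Fully dynamic algorithms achieve $1/2-\varepsilon$ for cardinality constraints [16, 17] and constant ratios for matroids [10].

Chen and Peng [9] prove that exceeding $1/2$ under general updates needs polynomially many amortized queries. For insertions only, they obtain $1-1/e-\varepsilon$, with $k^{\tilde O(1/\varepsilon^2)}\log N$ amortized queries for a matroid. Theorem 3.4 serves all windows rather than only prefixes, and its number of value queries per event is logarithmic in $k$. For a single matroid instance, Terao [19] gives a nearly linear query algorithm.

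Several of our ingredients come from earlier work:

- The outer recurrence is that of continuous greedy [6].
- Packets, and the greedy assignment of elements to them, follow the extended multilinear extension of Buchbinder and Feldman [5].
- The swap rule follows Chakrabarti and Kale [7]. Feldman et al. [12] use small fractional insertions in matroid streams.
- Checkpoints resemble smooth histograms [4], and the column offsets use the shifting technique [14].

What is new is that one scan supplies good directions for all two-sided windows, so that their complete runs share a bounded tree.

Theorem 4.2 combines the tree of hidden choices of [9] with a version of the coverage construction of [13]. We prove it in full because an index knows all intervals in advance and may query events that are never visible together at one instant.

## 6. Future Work

**Dependence on accuracy.** Our constants are too large for practical use. We do not know whether a polynomial dependence on $1/\varepsilon$ is possible.

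**Fixed box positions.** Theorem 3.5(b) requires an even number of rows, and we do not claim that its ratio is optimal.

**Durations with matroids.** Theorem 4.2 also limits general matroids to $1/2$, but our matching index handles only cardinality constraints.

## 7. Conclusions

For point events under a fixed matroid, monotone submodular selection can be solved within $1-1/e-\varepsilon$ for all time spans using near-linearly many value queries. The answers can be retrieved without evaluating relevance again. Once events have durations, the threshold for such an index under a cardinality constraint is $1/2$.

## References

[1] P. K. Agarwal, S. Sintos, A. Steiger. Efficient indexes for diverse top-k range queries. PODS 2020.

[2] T. Althoff, X. L. Dong, K. Murphy, S. Alai, V. Dang, W. Zhang. TimeMachine: Timeline generation for knowledge-base entities. KDD 2015.

[3] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: Massive data summarization on the fly. KDD 2014.

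[4] V. Braverman, R. Ostrovsky. Smooth histograms for sliding windows. FOCS 2007.

[5] N. Buchbinder, M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. STOC 2025.

[6] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.

[7] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: Matchings, matroids, and more. Math. Program., 2015.

[8] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.

[9] X. Chen, B. Peng. On the complexity of dynamic submodular maximization. STOC 2022.

[10] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, M. Zadimoghaddam. Fully dynamic submodular maximization over matroids. ICML 2023.

[11] A. Epasto, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Submodular optimization over sliding windows. WWW 2017.

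[12] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, R. Zenklusen. Streaming submodular maximization under matroid constraints. ICALP 2022.

[13] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC 2020.

[14] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM, 1985.

[15] P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. PODS 2014.

[16] S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski, M. Zadimoghaddam. Fully dynamic algorithm for constrained submodular optimization. NeurIPS 2020.

[17] M. Monemizadeh. Dynamic submodular maximization. NeurIPS 2020.

[18] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.

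[19] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

[20] Z. Wei, K. Yi. Beyond simple aggregates: Indexing for summary queries. PODS 2011.

## Appendix: Proof of Theorem 4.2

### A.1 The Instance

Fix an integer $s>4/\varepsilon$, and put $P=s^3$ and $k=P-s$. Define
$$\alpha_i=\sqrt{(P-i+1)/P}\qquad(1\le i\le k+1).$$
Thus $\alpha_1=1$ and $\alpha_{k+1}=1/s$.

Take a complete $D$-ary tree with its root on level 1 and its leaves on level $k+1$. Place the leaves in order on the time axis. Each node on level $i\le k$ owns $m_i=4D^{k+1-i}$ events, whose intervals cover exactly the leaves below it. There are $N=4kD^k$ events. The span consisting of one leaf shows the events of its $k$ ancestors.

Independently for each internal node, choose a uniformly random injection from its children to its events. The image $g(c)$ of a child $c$ is its *key*. The *keys of a leaf* are those of the $k$ non-root nodes on its path.

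For fixed keys, we define the function through an auxiliary experiment. Give each event $x$ on level $i$ an independent bit $\xi_x$, equal to 0 with probability $\alpha_{i+1}/\alpha_i$. A node is *alive* if $\xi_{g(c)}=0$ for every non-root node $c$ on its path, including itself. An event $x$ *fires* if its node is alive and $\xi_x=1$. Set
$$\operatorname{cov}(S)=\Pr_\xi[\text{some event of }S\text{ fires}],\qquad f(S)=\min\Big\{1,\ \operatorname{cov}(S)+\frac{|S|}{sk}\Big\}.$$
This is a truncated sum of a coverage function and an additive function, so it is monotone and submodular.

### A.2 Keys Are Necessary

**Lemma A.1.** *At every leaf, the optimum is at least $1-1/s$. A set $S$ of at most $k$ visible events that contains no key of the leaf has $f(S)\le1/2+2/s$.*

*Proof.* Among the leaf's keys, the topmost one with bit 1 fires. The keys therefore have coverage $1-\alpha_{k+1}=1-1/s$.

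Suppose $S$ has $n_i$ events on level $i$. Put
$$d_j=\alpha_j-\alpha_{j+1},\qquad\lambda_i=\ln\frac{\alpha_i}{\alpha_{i+1}},\qquad y_j=\exp\Big(-\sum_{i\le j}n_i\lambda_i\Big).$$
With probability $d_j$, the topmost key with bit 1 is an event on level $j$. In that case exactly the first $j$ ancestors are alive. With probability $\alpha_{k+1}$, all key bits are 0 and all ancestors are alive. The bits of $S$ are independent of these key bits, so
$$1-\operatorname{cov}(S)=\sum_{j=1}^kd_jy_j+\alpha_{k+1}y_k .$$
From $e^{-z}\ge1-z$ we get $y_j\ge\alpha_{j+1}\big(1-\sum_{i\le j}(n_i-1)\lambda_i\big)$. Halving the last term above and then substituting gives
$$1-\operatorname{cov}(S)\ge\beta_1-\sum_{i=1}^k(n_i-1)\lambda_i\beta_i, \tag{2}$$
where
$$\beta_i=\sum_{j=i}^kd_j\alpha_{j+1}+\frac{\alpha_{k+1}^2}2=\frac12\Big(\alpha_i^2-\sum_{j=i}^kd_j^2\Big).$$

Since $d_j(\alpha_j+\alpha_{j+1})=1/P$, we have $d_j^2\le1/(4P(P-j))\le1/(4Ps)$. The last sum has at most $P\alpha_i^2$ terms. Hence
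$$\Big(1-\frac1{4s}\Big)\frac{\alpha_i^2}2\le\beta_i\le\frac{\alpha_i^2}2 .$$
Also, $\lambda_i=\frac12\ln\big(1+\frac1{P-i}\big)$ lies between $\frac1{2(P-i+1)}$ and $\frac1{2(P-i)}$. Therefore
$$\frac{1-1/(4s)}{4P}\le\lambda_i\beta_i\le\frac{1+1/s}{4P}.$$
As $\sum_in_i\le k\le P$, the sum in (2) is at most $5/(16s)$. Moreover $\beta_1\ge1/2-1/(8s)$. Thus $\operatorname{cov}(S)\le1/2+1/(2s)$, and the additive term of $f$ contributes at most $1/s$. ∎

### A.3 Keys Are Hard to Find

A *test on $c$* asks whether $g(c)=x$ for a specified event $x$.

**Lemma A.2.** *A value query can be answered with at most $(sk)^2$ tests.*

*Proof.* If $|S|\ge sk$, then $f(S)=1$. Otherwise, test $g(c)=x$ whenever $x\in S$ and $c$ is a child of the node of $x$ whose subtree owns an event of $S$. Each ordered pair of events determines at most one such test.

The coverage of $S$ is the probability of a known Boolean formula. Its variables are the bits of $S$ and the bits of the keys on the paths to the nodes of $S$. These keys are pairwise distinct, and their levels are known. The probability thus depends only on which keys coincide with which members of $S$, and the tests determine this. ∎

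*Proof of Theorem 4.2.* Build the index and request all $D^k$ leaves, answering value queries by Lemma A.2. After each answer, test whether each returned event is a key of that leaf. The total number $T$ of tests satisfies
$$\mathbb ET\le(sk)^2(Q_0+D^kQ_1)+kD^k. \tag{3}$$

Call a node $c$ on level $i+1$ *exposed* once a test on it succeeds or it has been tested more than $m_i/2$ times. Suppose $c$ is not yet exposed, and condition on the history and on all other keys. Then $g(c)$ is uniform over at least $m_i/2-D\ge m_i/4$ events. So the next test on $c$ succeeds with probability at most $4/m_i$.

Counting both ways of becoming exposed, the expected number of exposed nodes on level $i+1$ is at most $6\,\mathbb ET/m_i$. This level has $D^i$ nodes, and $m_iD^i=4D^{k+1}$. If a leaf's answer contains one of its keys, some node on its path is exposed. The expected fraction of such leaves is therefore at most
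$$\frac{3k\,\mathbb ET}{2D^{k+1}} .$$

Suppose this is at most $1/s$. By Lemma A.1, the expected value of the answer at a uniformly random leaf is then at most $1/2+3/s$. But the assumed guarantee makes it at least
$$(1/2+\varepsilon)(1-1/s)\ge1/2+\varepsilon-1/s>1/2+3/s,$$
a contradiction.

Hence $\mathbb ET>2D^{k+1}/(3ks)$. Since $s$ and $k$ are fixed and $N=4kD^k$, inequality (3) gives $Q_0+NQ_1=\Omega(N^{1+1/k})$ as $D\to\infty$. ∎
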